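\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Pt}{\widetilde{\mathbb{P}}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Gfrak}{\mathfrak{G}}
\newcommand{\LDA}{\lambda_{\mathrm{DA}}}
\newcommand{\LRT}{\lambda_{\mathrm{RT}}}
\newcommand{\Cb}{\overline{C}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Conditions for a Unique Equilibrium in the Aggregation of\\ Distributed Energy Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Stackelberg game of Alshehri, Ndrio, Bose and Ba\c{s}ar, in which an aggregator buys uncertain supply from $N$ prosumers who split a shortfall penalty proportionally. Their theorem gives uniqueness among the symmetric responses of homogeneous prosumers. We give conditions for uniqueness among all pure-strategy responses. Suppose that the capacities have a continuous, positive joint density that varies by a factor of at most $\kappa$ along each coordinate. For homogeneous prosumers with exchangeable, possibly dependent capacities, the response to every price is unique when $N\geq40\kappa$, and this linear order is optimal. No bound on $N$ is needed if their joint density is log-concave. For heterogeneous prosumers with concave utilities, independent supplies, and installed capacities within a factor $\kappa$ of each other, the response is unique once $N$ exceeds a polynomial in $\kappa$. Here, independence cannot be replaced by exchangeability. In each case, the Stackelberg equilibrium is unique at all but countably many of the day-ahead prices that make trade profitable.
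\end{abstract}

\section{Introduction}

Distributed energy resources (DERs), such as rooftop solar panels and household batteries, usually reach wholesale electricity markets through aggregators. An aggregator commits supply a day in advance on behalf of many prosumers and pays a penalty when their combined output falls short. Sharing this penalty couples the decisions of the prosumers. The aggregator can predict her supply, and an analyst can measure her effect on the market, only if it is known which equilibrium the prosumers will play.

One strand of the literature studies proportional sharing of the penalty. Lin and Bitar \cite{LB} analyze this rule and show that a pure Nash equilibrium exists. Harirchi, Vincent and Yang \cite{HVY} extend existence to markets that reward surplus. A second strand changes the mechanism. Khazaei and Zhao \cite{KZ} design a different allocation rule that has at most one pure equilibrium. Gao, Alshehri and Birge \cite{GAB} attain efficiency through two-part prices in a model with known capacities, where the prosumers' problems are decoupled.

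The closest work is by Alshehri, Ndrio, Bose and Ba\c{s}ar \cite{ANBB}, who combine proportional sharing with a price-setting aggregator $\Acal$. For identical prosumers with exchangeable capacities, their Theorem 1 shows that each price induces exactly one \emph{symmetric} Nash equilibrium. It also shows that $\Acal$'s optimal price is unique if the induced supply curve satisfies a second-order differential inequality. The theorem does not address asymmetric equilibria, and it does not cover prosumers who differ from one another. We know of no later result that settles either question for this rule.

In this paper, we address both. Section \ref{sec:game} describes the game and states our main theorem, which gives conditions on the population size and the capacity distribution for uniqueness among all offer profiles. It also replaces the differential inequality by an exact criterion that fails at no more than countably many profitable day-ahead prices. Section \ref{sec:marginal} presents the properties of marginal penalties behind the theorem. Section \ref{sec:examples} shows that conditions of this kind are needed: the hypotheses of \cite{ANBB} alone permit exponentially many equilibria. Section \ref{sec:conclusion} lists open questions, and the Appendix contains the proofs.

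\section{The Game between the Aggregator and Heterogeneous Prosumers}\label{sec:game}

We use the model of \cite{ANBB}, but let utilities and installed capacities vary across the $N\geq2$ prosumers. Prosumer $i$ has a random capacity $C_i\in[0,\Cb_i]$. After $\Acal$ posts a price $\rho\geq0$, and before $\bm C$ is revealed, he offers $x_i\in[0,\Cb_i]$. Write $\Bcal:=\prod_i[0,\Cb_i]$ and $X:=\sum_ix_i$. At the expected real-time price $\LRT>0$, his share of the penalty is
\[
\phi_i(\bm x;\bm C):=\LRT\Big(X-\sum_jC_j\Big)^+\frac{(x_i-C_i)^+}{\sum_j(x_j-C_j)^+},
\]
with $0/0:=0$. He maximizes
\[
\pi_i(\bm x,\rho):=\rho x_i+\E\big[u_i(d^0+C_i-x_i)-\phi_i(\bm x;\bm C)\big].
\]
Here, $d^0>\max_i\Cb_i$ is the nominal demand, and $u_i$ is nonnegative, increasing, concave and continuously differentiable on $[0,d^0+\Cb_i]$. His marginal opportunity cost
\[
\nu_i(t):=\E[u_i'(d^0+C_i-t)]
\]
is therefore continuous and nondecreasing. Set $\rho_{\min}:=\min_i\nu_i(0)$.

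The aggregator resells at the day-ahead price $\LDA\geq0$ and earns $(\LDA-\rho)X$. Call this game $\Gfrak(\LDA,\LRT)$. A Stackelberg equilibrium consists of a Nash equilibrium $\bm x^*(\rho)$ among the prosumers for each $\rho$, together with a price $\rho^*$ that maximizes $(\LDA-\rho)X^*(\rho)$. All equilibria in this paper are in pure strategies.

\begin{assumption}[Capacity distribution]\label{as}
$\bm C$ has a density $f$ that is continuous on $\Bcal$ and positive in its interior.
\end{assumption}

We call the prosumers \emph{homogeneous} if they share the same $u_i$ and $\Cb_i$ and $f$ is permutation invariant. This is the setting of \cite{ANBB}.

\begin{definition}
For $\kappa\geq1$, the capacities are \emph{$\kappa$-regular} if $\Cb_i\leq\kappa\Cb_j$ for all $i,j$, and $f(\bm c)\leq\kappa f(\bm c')$ whenever $\bm c,\bm c'\in\Bcal$ differ in only one coordinate.
\end{definition}

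Regularity allows for dependence. For instance, let the capacities have a common range and be independent given the weather. If the maximum of each conditional density is at most $\kappa$ times its minimum, they are $\kappa$-regular for every $N$.

Recall also that a permutation invariant $f$ is \emph{Schur-concave} if it does not decrease when two coordinates move closer together while their sum stays fixed. Every permutation invariant log-concave density has this property \cite{MOA}. An example is an equicorrelated Gaussian with identical marginals, truncated to the cube.

\begin{theorem}[Existence and Uniqueness among All Responses]\label{thm:main}
There is an absolute constant $A$ with the following property. Suppose that Assumption \ref{as} and at least one of these conditions hold:
\begin{itemize}
\item[(a)] the prosumers are homogeneous, the capacities are $\kappa$-regular, and $N\geq40\kappa$;
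\item[(b)] the prosumers are homogeneous and $f$ is Schur-concave;
\item[(c)] the capacities are independent and $\kappa$-regular, and $N\geq(2\kappa)^A$;
\item[(d)] $N=2$.
\end{itemize}
Then the prosumers have exactly one Nash equilibrium $\bm x^*(\rho)$ for each $\rho\geq0$, it is continuous in $\rho$, and $\Gfrak(\LDA,\LRT)$ has a Stackelberg equilibrium. For $\LDA>\rho_{\min}$, the Stackelberg equilibrium is unique if and only if the convex function
\[
\Pi(\lambda):=\max_{\rho\geq0}\ (\lambda-\rho)X^*(\rho)
\]
is differentiable at $\LDA$. In particular, it is unique for all but countably many $\LDA>\rho_{\min}$.
\end{theorem}

Cases (a) and (c) are the main contributions. Case (a) permits any exchangeable dependence consistent with regularity. Case (c) lets every prosumer have his own utility and distribution, and its threshold depends on neither the utilities nor the prices. Case (d) is elementary. If $\LDA\leq\rho_{\min}$, no price gives $\Acal$ a positive profit.

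The proof also shows that $\Acal$ supplies $\Pi'(\LDA)$ outside the exceptional set. Hence the wholesale supply curve, from which \cite{ANBB} computes the price of aggregation, is nondecreasing and requires no choice among the prosumers' equilibria.

\section{Studying the Marginal Penalties in $\Gfrak(\LDA,\LRT)$}\label{sec:marginal}

Theorem \ref{thm:main} rests on properties of the sharing rule that do not involve the utilities. Let $\bm z:=\bm x-\bm C$, and define the net shortfall, gross shortfall and gross surplus by
\[
S:=\sum_lz_l,\qquad P:=\sum_lz_l^+,\qquad M:=P-S.
\]
Further, let
\[
s:=S^+/P,\qquad r:=1-s,\qquad a_i:=z_i^+/P,\qquad \xi_i:=\ind{z_i>0,\,S>0}.
\]
Then $\phi_i/\LRT=z_i^+s$ is Lipschitz in $z_i$, with derivative $g_i(\bm z):=\xi_i(s+ra_i)$ almost everywhere. The expected marginal penalty of prosumer $i$ is thus $\LRT G_i(\bm x)$, where
\[
G_i(\bm x):=\E[g_i(\bm x-\bm C)].
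\]
We write $\E[Y\delta(z_i)]$ and $\E[Y\delta(S)]$ for the integrals of $Yf$ over the slices $z_i=0$ and $S=0$, each parametrized by $N-1$ of the capacities. A square matrix $J$ is a \emph{P-matrix} if every $\bm d\neq0$ has an index $i$ with $d_i(J\bm d)_i>0$.

\begin{theorem}[Structure of Marginal Penalties]\label{thm:G}
Suppose that Assumption \ref{as} holds.
\begin{itemize}
\item[(i)] $\bm G$ is continuously differentiable on $\Bcal$, with
\begin{equation}\label{eq:J}
J_{ij}:=\partial G_i/\partial x_j=\ind{i=j}D_i+B_i-W_{ij},
\end{equation}
where $K_i:=\E[s\,\delta(z_i)]$ and
\[
D_i:=K_i+\E\Big[\frac{\xi_ir}{P}\Big],\quad
B_i:=\E\Big[\xi_i\frac{1-a_i}{P}\Big]+\E[a_i\delta(S)],\quad
W_{ij}:=\E\Big[\xi_i\xi_j\frac{s(1-a_i)+ra_i}{P}\Big].
\]
\item[(ii)] Under condition (a) or (b) of Theorem \ref{thm:main}, $x_i>x_j$ implies $G_i(\bm x)>G_j(\bm x)$.
\item[(iii)] Under condition (c), $J(\bm x)$ is a P-matrix at every $\bm x\in\Bcal\setminus\{0\}$.
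\end{itemize}
\end{theorem}

Part (ii) excludes asymmetric equilibria by comparing two players at a time. Treating symmetric and asymmetric equilibria separately in this way follows Hefti \cite{Hefti}. Under (a), we prove it by exchanging one prosumer's realized capacity with that of another whose imbalance is small. Under (b), we use a reflection argument familiar from majorization theory \cite{MOA}.

Part (iii) yields uniqueness through an argument of Gale and Nikaid\^o \cite{GN}; see \cite{PO} for other uses of P-matrices in games. The difficulty is that the property must hold at all offers, including those at which a net shortfall is exponentially unlikely and the mean-field penalty vanishes. We use classical exponential tilting \cite{Feller} to show that $J$ is uniformly close to a positive diagonal matrix plus a nonnegative matrix of rank one.

\section{Illustrative Examples}\label{sec:examples}

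Our first example satisfies the standing hypotheses of \cite[Theorem 1]{ANBB}.

\begin{proposition}\label{prop:many}
For every $N\geq3$, there are homogeneous prosumers with quadratic utilities and a price $\rho$ at which they have at least $\binom{N}{\lfloor N/2\rfloor}$ asymmetric Nash equilibria. Their capacities are independent, have a smooth positive density, and are $\kappa$-regular with $\kappa=1+10^{12}N$.
\end{proposition}

The restriction to symmetric responses in \cite{ANBB} therefore cannot be dropped without a further hypothesis. Moreover, case (d) does not extend to three prosumers, and the threshold in case (a) is optimal up to a constant factor.

One might hope to combine the dependence allowed in (a) with the heterogeneity allowed in (c). The next example shows that this fails even for large populations.

\begin{proposition}\label{prop:dep}
There is a fixed $\kappa$ such that, for every sufficiently large even $N$, some game with exchangeable $\kappa$-regular capacities, a smooth positive density and two types of quadratic utilities has two Nash equilibria at the same price. Their aggregate offers are $4N$ and $4.5N$.
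\end{proposition}

The capacities in this example are independent and identically distributed given a weather variable with two states. The two equilibria differ in total supply, so the multiplicity matters to the aggregator.

\section{Conclusions and Future Directions}\label{sec:conclusion}

We gave conditions under which proportional penalty sharing determines the prosumers' response to every price. With $\kappa$-regular capacities, a large population suffices if the prosumers are homogeneous or their supplies are independent. It need not suffice if neither holds.

Several questions remain. We have not optimized the constants, and we do not know whether the threshold in case (c) can be made linear in $\kappa$. We also do not know whether independent log-concave capacities guarantee uniqueness for every number of heterogeneous prosumers. Finally, it would be useful to identify models of common weather that exclude the behavior in Proposition \ref{prop:dep}.

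\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

We use Theorem \ref{thm:G}, which is proved independently in the next subsection. We establish existence, then uniqueness in each case, and finally turn to the aggregator.

\medskip\noindent\emph{Step 1: Existence of a Nash equilibrium.}
By \eqref{eq:J},
\[
J_{ii}=K_i+\E[a_i\delta(S)]+2\E[\xi_ir(1-a_i)/P]\geq0.
\]
Each payoff is therefore continuous, and concave in the player's own offer. Such a game on a box has an equilibrium \cite{Rosen}. The equilibria are exactly the solutions of
\begin{equation}\label{eq:VI}
(t-x_i)\big(\nu_i(x_i)+\LRT G_i(\bm x)-\rho\big)\geq0\qquad\text{for all $i$ and all }t\in[0,\Cb_i].
\end{equation}
Since $\nu_i$ is nondecreasing, two equilibria $\bm x,\bm y$ at the same price satisfy
\begin{equation}\label{eq:two}
(y_i-x_i)\big(G_i(\bm y)-G_i(\bm x)\big)\leq0\qquad\text{for all }i.
\end{equation}

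\noindent\emph{Step 2: Uniqueness in cases (a) and (b).}
If an equilibrium had $x_i>x_j$, then \eqref{eq:VI} would give
\[
\nu_i(x_i)+\LRT G_i(\bm x)\leq\rho\leq\nu_j(x_j)+\LRT G_j(\bm x).
\]
As $\nu_i=\nu_j$, this contradicts Theorem \ref{thm:G}(ii). All equilibria are thus symmetric. Uniqueness among symmetric equilibria is due to \cite{ANBB}, and \eqref{eq:J} gives a short proof of it. With $k:=\sum_l\xi_l$,
\[
\sum_iJ_{ij}=K_j+\E[\delta(S)]+\E\big[\ind{S>0}(k-1)(1-s\xi_j)/P\big]\geq K_j.
\]
Assumption \ref{as} gives $K_j>0$ whenever $0<x_j<\Cb_j$ and some other offer is positive. Hence $G_i(t\bm1)=\frac1N\sum_lG_l(t\bm1)$ is strictly increasing in $t$, and \eqref{eq:two} allows only one symmetric equilibrium.

\medskip\noindent\emph{Step 3: Uniqueness in case (c).}
We adapt the argument of \cite{GN} to avoid the origin. We use the fact, proved there, that every P-matrix $Q$ admits a vector $\bm w$ with $\bm w>0$ and $Q\bm w>0$ componentwise.

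Suppose that there are two equilibria, and let $\bm x$ be a nonzero one. The set $\mathcal Y$ of all $\bm y\in\Bcal\setminus\{\bm x\}$ satisfying \eqref{eq:two} is nonempty. It excludes $0$, because $\bm G(0)=0$ and $G_i(\bm x)>0$ when $x_i>0$. It does not accumulate at $\bm x$, since a limiting unit direction $\bm d$ would have $d_i(J(\bm x)\bm d)_i\leq0$ for all $i$. Thus $\mathcal Y$ is compact, and we may choose $\bm y\in\mathcal Y$ minimizing $\|\bm y-\bm x\|_1$.

Let $I:=\{i:y_i\neq x_i\}$, and let $\Sigma$ be the diagonal matrix of the signs of $y_i-x_i$ for $i\in I$. Then $Q:=\Sigma J_{II}(\bm y)\Sigma$ is a P-matrix. Take $\bm w$ as above and replace $\bm y_I$ by $\bm y_I-t\Sigma\bm w$. For small $t>0$, the new point lies in $\Bcal$, has the same signs, and decreases every component of $\Sigma\bm G_I$. It therefore belongs to $\mathcal Y$ and is closer to $\bm x$, a contradiction.

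\medskip\noindent\emph{Step 4: Uniqueness in case (d).}
For $N=2$, we have $g_i=\xi_i$, so $G_i(\bm x)=\mathbb P(C_i<x_i,\ C_1+C_2<x_1+x_2)$. Label two distinct profiles so that $y_1+y_2\geq x_1+x_2$. Some $i$ has $y_i>x_i$, and then $G_i(\bm y)>G_i(\bm x)$ by Assumption \ref{as}. This violates \eqref{eq:two}.

\medskip\noindent\emph{Step 5: The aggregator's price.}
The solution set of \eqref{eq:VI} has a closed graph in $(\rho,\bm x)$. Uniqueness and compactness make $\bm x^*(\rho)$ continuous. Prices above $\LDA$ yield no positive profit, so an optimal price exists in $[0,\LDA]$.

By \eqref{eq:VI}, $X^*(\rho)>0$ exactly when $\rho>\rho_{\min}$. Thus $\Pi(\LDA)>0$ for $\LDA>\rho_{\min}$, and distinct optimal prices must then procure distinct quantities. As a maximum of affine functions, $\Pi$ is convex. By Danskin's theorem \cite{Danskin}, its left and right derivatives are the smallest and largest values of $X^*(\rho)$ over optimal prices. The optimal price is therefore unique exactly when $\Pi$ is differentiable. A convex function of one variable is differentiable outside a countable set. \qed

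\subsection{Proof of Theorem \ref{thm:G}}

Step 1 proves (i), Steps 2 and 3 prove (ii), and Steps 4--8 prove (iii). Extend $f$ by zero outside $\Bcal$.

\medskip\noindent\emph{Step 1: The Jacobian.}
The hyperplanes $z_l=0$ and $S=0$ divide $\mathbb R^N$ into finitely many cones. Inside each cone,
\[
\frac{\partial g_i}{\partial z_j}=\frac{\xi_i}{P}\Big(\ind{i=j}r+1-a_i-\xi_j\big(s(1-a_i)+ra_i\big)\Big).
\]
This function is locally integrable, since $N\geq2$ and $P\geq\|\bm z\|_1/2$ when $S\geq0$. The bounded function $g_i$ jumps by $s$ across $z_i=0$ and by $a_i$ across $S=0$. It is continuous across the other hyperplanes.

Apply the divergence theorem on each cone after removing a small ball around the origin. The boundary term of the ball vanishes as its radius tends to zero. The distributional derivative of $g_i$ is therefore the displayed function plus $\ind{i=j}s\,\delta(z_i)+a_i\delta(S)$. Convolution with $f$ gives \eqref{eq:J} in the interior of $\Bcal$. By dominated convergence, $\bm G$ and every term of \eqref{eq:J} are continuous on $\Bcal$, which proves (i). For $i\neq j$, we record the consequence
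\begin{equation}\label{eq:diff}
J_{ii}-J_{ij}=K_i+\E\Big[\frac{\xi_i\xi_jr+\xi_i(1-\xi_j)(1-a_i)(r-s)}{P}\Big].
\end{equation}

\noindent\emph{Step 2: Schur-concave densities.}
Let $x_i>x_j$, and let $\bm z'$ be $\bm z$ with coordinates $i$ and $j$ exchanged. A change of variables gives
\[
G_i(\bm x)-G_j(\bm x)=\int_{z_i>z_j}\big(g_i(\bm z)-g_j(\bm z)\big)\big(f(\bm x-\bm z)-f(\bm x-\bm z')\big)\,d\bm z.
\]
The first factor is nonnegative. Coordinates $i,j$ have the same sum in $\bm x-\bm z$ as in $\bm x-\bm z'$, and they are closer together in the former. So the second factor is nonnegative too.

Now let $\bm c=\bm x-\bm z$ have $c_j$ slightly above $x_j$ and all other coordinates slightly above zero. On this open set, $g_i>0=g_j$ and $f(\bm c)>0$, while the $j$th coordinate of $\bm x-\bm z'$ is negative. The integral is therefore positive.

\medskip\noindent\emph{Step 3: Exchangeable regular densities.}
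Assume (a), and put $T_j:=\E[\ind{z_j\leq0}(2s-1)^+/P]$. We claim that
\begin{equation}\label{eq:switch}
T_j\leq0.92\,K_j\qquad\text{on }\Bcal.
\end{equation}
By \eqref{eq:diff}, $J_{ii}-J_{ij}\geq K_i-T_j$, so the claim gives
\[
J_{ii}-J_{ij}-J_{ji}+J_{jj}\geq0.08\,(K_i+K_j).
\]
Start from the profile obtained by replacing $x_i>x_j$ with their average. There, $G_i=G_j$ by exchangeability. Along the open segment from that profile to $\bm x$, we have $K_i,K_j>0$, so $G_i-G_j$ strictly increases. Thus \eqref{eq:switch} implies (ii).

To prove the claim, set $\varepsilon:=4/N\leq1/10$. For $l\neq j$, let $P_0$ and $M_0$ be the gross shortfall and surplus of the prosumers other than $j,l$. Call $l$ \emph{light} if $|z_l|\leq\varepsilon P_0$.

Suppose that $z_j\leq0$ and $s>1/2$, so that $P=P_0+z_l^+$ and $M<P/2$. An index that is not light has either $z_l>\varepsilon P/(1+\varepsilon)$ or $z_l<-\varepsilon P$. There are at most $1+1/\varepsilon$ indices of the first kind and $1/(2\varepsilon)$ of the second. At least $5N/8-2\geq N/2$ indices are therefore light, and
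\[
T_j\leq\frac2N\sum_{l\neq j}\E\Big[\ind{z_j\leq0,\ l\text{ light}}\frac{(P-2M)^+}{P^2}\Big].
\]
Fix $l$ and all capacities other than $c_j,c_l$. We may assume $P_0>0$. Write $y:=c_j-x_j\geq0$ and
\[
\psi(y):=\Big(\frac35-\frac{M_0+y}{P_0}\Big)^+.
\]
The quantity inside the expectation is at most $2\psi(y)/P_0$, and $c_l$ ranges over an interval of length at most $2\varepsilon P_0$. We compare $\bm c$ with a point $\bm c'$ that differs from it only in coordinates $j,l$ and lies on the slice $c_j'=x_j$ defining $K_j$. Primes denote quantities evaluated at $\bm c'$.

\begin{itemize}
\item When $x_l\geq x_j-2P_0/5$: Take $c_l':=c_j$. Then $P'\geq P_0$ and $M'\leq M_0+y+2P_0/5$, so $s'\geq\psi(y)$. The point $\bm c'$ results from exchanging two coordinates of $\bm c$ and then changing one. Hence $f(\bm c)\leq\kappa f(\bm c')$, and the integral over $(c_j,c_l)$ is at most
\[
4\varepsilon\kappa\int s'f(\bm c')\,dc_l'.
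\]

\item When $x_l<x_j-2P_0/5$: Take any $c_l'\in[x_l+P_0/5,\,x_l+2P_0/5]$, which is feasible because $c_l'<x_j$. Now $P'=P_0$, $s'\geq\psi(0)$ and $f(\bm c)\leq\kappa^2f(\bm c')$. Also, $\int_0^\infty\psi(y)\,dy\leq\frac3{10}P_0\psi(0)$. Averaging over $c_l'$ bounds the integral over $(c_j,c_l)$ by
\[
6\varepsilon\kappa^2\int\ind{z_l'\leq-P'/5}\,s'f(\bm c')\,dc_l'.
\]
\end{itemize}
At a point with $s'>0$, we have $M'<P'$, so at most four indices satisfy $z_l'\leq-P'/5$. Integrating over the other capacities and summing over $l$ yields
\[
T_j\leq\frac2N\big(4\varepsilon\kappa N+24\varepsilon\kappa^2\big)K_j=\Big(\frac{32\kappa}{N}+\frac{192\kappa^2}{N^2}\Big)K_j\leq0.92\,K_j.
\]

\noindent\emph{Step 4: Tilting independent capacities.}
Assume (c), and fix $\bm x\neq0$. From here on, $O(\cdot)$, $\lesssim$ and $\asymp$ hide factors bounded by a fixed power of $2\kappa$, uniformly in $N$, $\bm x$ and the densities. We require finitely many times that $N$ exceed such a power, and these requirements determine $A$. Put $\eta:=N^{-1/2}$.

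Choose units with $\max_l\Cb_l=1$. Reweight each marginal density by $e^{-\theta c}$ and normalize it. Denote the resulting product law by $\Pt$. Take $\theta=0$ if $\E S\geq0$. Otherwise, take $\theta>0$ with $\Et S=0$, which is possible because $X>0$ and the tilted means tend to zero as $\theta\to\infty$.

Next, multiply all energies by $1+\theta$ and set $\vartheta:=\theta/(1+\theta)$. As $g_i$ is homogeneous of degree zero, this only multiplies $J$ by a positive constant. In the new units, the original law is a constant multiple of $e^{-\vartheta S}\,\Pt$. We drop that constant from all terms of \eqref{eq:J} as well.

The tilted density $\tilde f_l$ is supported on $[0,L_l]$, where $L_l\geq1/\kappa$ and either $L_l\leq2$ or $\vartheta>1/2$. Thus $\int_0^{L_l}e^{-\vartheta c}dc\in[1/(e\kappa),2]$, and
\begin{equation}\label{eq:tilt}
\tilde f_l(c)\asymp e^{-\vartheta c}\qquad\text{on }[0,L_l].
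\end{equation}
Consequently, $\tilde f_l\lesssim1$ and $\Et C_l^4\lesssim1$. These bounds show that $C_l$ has variance $\asymp1$, that $\Et|z_l|\gtrsim1$, and that $\Et|z_l|^{-1/2}\lesssim1$. We have $X\leq N$ if $\theta=0$ and $X=\sum_l\Et C_l$ otherwise. Since $2P=\|\bm z\|_1+S$ and $\Et S\geq0$, it follows that
\begin{equation}\label{eq:size}
P\leq X\lesssim N,\qquad \Pb:=\Et P\asymp N.
\end{equation}

\noindent\emph{Step 5: The distribution of the net shortfall.}
For a set $H$ of prosumers, let $h_H$ be the density of $S_H:=\sum_{l\in H}z_l$ under $\Pt$. Write $h$ for the density of $S$. By \eqref{eq:tilt}, $\tilde f_l$ dominates a multiple $\gtrsim1$ of the uniform density on $[0,1/\kappa]$. Its characteristic function therefore has modulus at most $\exp(-b\min\{t^2,1\})$ for some $b\gtrsim1$. By Plancherel's identity, its squared $L^2$ norm is $\lesssim1$.

For $|H|\geq N/3$, the range $|t|>1$ thus contributes $\lesssim e^{-b(|H|-2)}\lesssim1/N$ to the Fourier inversion integral for $h_H$. Using the Gaussian bound on $|t|\leq1$, we obtain
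\begin{equation}\label{eq:h}
h_H\lesssim\eta,\qquad |h_H(y)-h_H(y')|\lesssim(1+|y-y'|)/N.
\end{equation}
Let $\tau\asymp\sqrt N$ be the standard deviation of $S$. The Berry--Esseen theorem \cite{Feller} bounds the uniform distance between the distribution function of $S$ and that of the matching Gaussian by an absolute multiple of $\tau^{-3}\sum_l\Et|z_l-\Et z_l|^3\lesssim\eta$. Averaging over intervals of length $N^{1/4}$ and using \eqref{eq:h}, the two densities differ by $O(N^{-3/4})$. Hence $h\gtrsim\eta$ on $[\Et S,\Et S+\tau]$.

Define
\[
\chi_{-1}:=\delta,\qquad\chi_0(y):=\ind{y>0}e^{-\vartheta y},\qquad\chi_1(y):=y\chi_0(y),\qquad m_k:=\Et\chi_k(S),
\]
so that $m_{-1}=h(0)$. Set $n_{-1}=n_0:=m_0$ and $n_1:=m_1$. For $|H|\leq2N/3$, let $\Psi_k(t):=\Et\chi_k(t+S_{H^c})$. We claim that
\begin{align}
m_{k-1}&=m_k\big(\vartheta+O(\eta)\big),&&k=0,1,\label{eq:ratio}\\
|\Psi_k(t)-\Psi_k(t')|&\lesssim\eta\,n_k(1+|t-t'|),&&k=-1,0,1.\label{eq:lip}
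\end{align}
First consider $k\in\{0,1\}$.
\begin{itemize}
\item When $\vartheta\tau\geq1$: Here $\Et S=0$, and integration over $[0,1/\vartheta]$ gives $m_k\gtrsim\eta\vartheta^{-k-1}$. Since $\int\chi_k=\vartheta^{-k-1}$, \eqref{eq:h} implies \eqref{eq:lip}. It also implies $m_k=\vartheta^{-k-1}\big(h(0)+O(1/(\vartheta N))\big)$. Thus $m_{k-1}-\vartheta m_k=O(\vartheta^{-k-1}/N)$, which gives \eqref{eq:ratio}.

\item When $\vartheta\tau<1$: As $\vartheta\,\Et S=0$, integration over $[\Et S,\Et S+\tau]$ gives $m_0\gtrsim1$ and $m_1\gtrsim\sqrt N$. Then \eqref{eq:ratio} follows from $\vartheta\lesssim\eta$, $m_{-1}\lesssim\eta$ and $m_0\leq1$. For \eqref{eq:lip}, note that $\chi_1$ is $1$-Lipschitz, while $\chi_0$ has total variation at most $2$ and $h_{H^c}\lesssim\eta$.
\end{itemize}
In both cases $m_0\gtrsim\eta$, so \eqref{eq:lip} for $k=-1$ follows from \eqref{eq:h}. Note also that $m_k\lesssim n_k$ for all three values of $k$.

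\medskip\noindent\emph{Step 6: Decoupling two prosumers from the rest.}
We show that for $p\in\{1,2,3\}$, $k\in\{-1,0,1\}$, and any function $\varphi$ of $(z_i,z_j)$ with $|\varphi|\leq1$,
\begin{equation}\label{eq:dec}
\Et\big[\varphi\,\chi_k(S)P^{-p}\big]=\Pb^{\,-p}\big(m_k\Et\varphi+O(\eta n_k)\big).
\end{equation}
Let $1\leq|H|\leq2N/3$. The variable $\Psi_k(S_H)$ has mean $m_k$. By \eqref{eq:lip}, its standard deviation is $\lesssim n_k\sqrt{|H|/N}$. For any function $Y$ of $(z_l)_{l\in H}$, independence and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:block}
\big|\Et[Y\chi_k(S)]-m_k\Et Y\big|\lesssim n_k\sqrt{|H|/N}\,\big(\Et Y^2\big)^{1/2}.
\end{equation}
Taking $H=\{i,j\}$ proves \eqref{eq:dec} with $\Pb$ in place of $P$.

To control this replacement, split the prosumers into two nearly equal halves. For either half $H$, the variable $Y:=\big(\sum_{l\in H}(z_l^+-\Et z_l^+)\big)^2$ has $\Et Y^2\lesssim N^2$, by independence and the fourth moment bounds. So \eqref{eq:block} yields
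\[
\Et[(P-\Pb)^2\chi_k(S)]\lesssim Nn_k.
\]
Next, take $Y:=\big(|H|/\sum_{l\in H}|z_l|\big)^{2p}$. For $|H|\geq24$, the arithmetic--geometric mean and Jensen inequalities give
\[
\Et Y^2\leq\prod_{l\in H}\Et|z_l|^{-4p/|H|}\leq\prod_{l\in H}\big(\Et|z_l|^{-1/2}\big)^{8p/|H|}\lesssim1.
\]
Since $2P\geq\sum_{l\in H}|z_l|$ when $S\geq0$, \eqref{eq:block} yields $\Et[(N/P)^{2p}\chi_k(S)]\lesssim n_k$. Finally, by \eqref{eq:size},
\[
\big|(\Pb/P)^p-1\big|\lesssim\frac{|P-\Pb|}{N}\Big(\frac NP\Big)^p.
\]
The Cauchy--Schwarz inequality for the positive measure $\chi_k(S)\Pt$ bounds the integral of this quantity by $O(\eta n_k)$. This proves \eqref{eq:dec}.

\medskip\noindent\emph{Step 7: Estimating the entries of the Jacobian.}
Let $q_i:=\Pt(z_i>0)$ and $\omega_i:=q_i+\vartheta\,\Et z_i^+\leq1+x_i$. Writing $\chi_k$ for $\chi_k(S)$, we have
\begin{align*}
B_i&=\Et\Big[\ind{z_i>0}\Big(\frac{\chi_0+z_i\chi_{-1}}{P}-\frac{z_i\chi_0}{P^2}\Big)\Big],\\
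W_{ij}&=\Et\Big[\ind{z_i>0,\,z_j>0}\Big(\frac{\chi_1+z_i\chi_0}{P^2}-\frac{2z_i\chi_1}{P^3}\Big)\Big].
\end{align*}
Apply \eqref{eq:dec} to each term, using $z_i^+\leq x_i$, and then apply \eqref{eq:ratio}. For $i\neq j$, we get
\begin{equation}\label{eq:BW}
B_i=\frac{m_0}{\Pb}\big(\omega_i+O(\eta(1+x_i))\big),\qquad
W_{ij}=\frac{m_1}{\Pb^2}\big(\omega_iq_j+O(\eta(1+x_i))\big).
\end{equation}
The estimate for $W_{ii}$ has $\omega_i$ in place of $\omega_iq_j$. By Markov's inequality, $\omega_i(1-q_i)\leq1+\Et C_i\lesssim1$.

Set $\gamma:=\Et[\chi_1/P]/m_0$. Since $S\leq P$, we have $\gamma\in(0,1]$, and \eqref{eq:dec} gives $\gamma=(1+O(\eta))\,m_1/(m_0\Pb)$. With $v_j:=1-\gamma q_j$ and $R_{ij}:=\gamma B_iq_j-W_{ij}$, formula \eqref{eq:J} becomes
\[
J_{ij}=\ind{i=j}D_i+B_iv_j+R_{ij},\qquad B_i\geq0,\quad 1-\gamma\leq v_j\leq1.
\]
Summing the above estimates and using $\sum_i(1+x_i)\lesssim N$, we find
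\begin{equation}\label{eq:sums}
\max_j\sum_i|R_{ij}|\lesssim\eta\,m_1/N,\qquad\gamma\sum_iB_i\lesssim m_1/N.
\end{equation}
Moreover, $D_i\gtrsim m_1/N$ for every $i$, as the following two cases show.
\begin{itemize}
\item When $x_i\leq2$: By \eqref{eq:tilt}, $\tilde f_i(x_i)\gtrsim1$. With $H=\{i\}$, \eqref{eq:lip} gives $\Psi_1(0)=m_1(1+O(\eta))$. Thus $D_i\geq K_i\geq\tilde f_i(x_i)\Psi_1(0)/X\gtrsim m_1/N$.
\item When $x_i>2$: Now $\vartheta>1/2$, so $m_0\gtrsim m_1$ by \eqref{eq:ratio}. Also, $q_i\gtrsim1$ by \eqref{eq:tilt}. Hence
\[
D_i\geq\Et\big[\ind{z_i>0}(\chi_0/P-\chi_1/P^2)\big]=\frac{m_0}{\Pb}\big(q_i+O(\eta)\big)\gtrsim m_1/N.
\]
\end{itemize}

\noindent\emph{Step 8: The P-matrix property.}
By \eqref{eq:sums} and the bound on $D_i$,
\[
\varepsilon:=\max_j\sum_i\frac{|R_{ij}|}{D_i}\lesssim\eta,\qquad\Lambda:=\gamma\sum_i\frac{B_i}{D_i}\lesssim1.
\]
Choose $A$ large enough that $\varepsilon(\Lambda+2)<1$. Suppose that $\|\bm d\|_1=1$ and $d_i(J\bm d)_i\leq0$ for all $i$. Replacing $\bm d$ by $-\bm d$ if necessary, assume $t:=\sum_jv_jd_j\geq0$.

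If $d_i>0$, then $D_id_i\leq|(R\bm d)_i|$. The positive entries of $\bm d$ therefore sum to some $\sigma\leq\varepsilon<1/2$, and
\[
t\leq\sigma-(1-\gamma)(1-\sigma)\leq\gamma\sigma\leq\gamma\varepsilon.
\]
Every index satisfies $D_i|d_i|\leq B_it+|(R\bm d)_i|$. Dividing by $D_i$ and summing gives $1\leq\varepsilon\Lambda+\varepsilon$, a contradiction. \qed

\subsection{Proof of Proposition \ref{prop:many}}

\emph{Step 1: The distribution.}
Let $\Cb_i=1$, $t:=N^{-1/2}$ and $\alpha:=10^{-6}$. Draw each capacity independently from a mixture of three components. With probability $\alpha t$, it is uniform on $[0,1]$. With probability $\beta:=(1-\alpha t)/2\in[1/3,1/2]$ each, it is \emph{low}, with support in $(0,t/2)$, or \emph{high}, with support in $(t,t+\alpha t)$. Choose the low and high densities smooth and bounded by $2/(\alpha t)$. The mixture density lies between $\alpha t$ and $\alpha t+1/(\alpha t)$, so we may take $\kappa=1+N/\alpha^2$.

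\medskip\noindent\emph{Step 2: The Jacobian at $t\bm1$.}
We show that $J_{11}<J_{12}$ using \eqref{eq:diff}. The mixture density equals $\alpha t$ at $t$, so $K_1\leq\alpha t$. Let $n$ be the number of low draws.

When $n=0$, the integrand in \eqref{eq:diff} vanishes unless prosumer $1$ and some other prosumer $l$ both fall short. Both must then be uniform draws, and the integrand is at most $1/(z_1+z_l)$. This event contributes at most
\[
N(\alpha t)^2\int_0^t\!\!\int_0^t\frac{dy\,dy'}{y+y'}\leq2\alpha^2t.
\]
When $n\geq1$, the integrand is at most
\[
\frac{2M}{P^2}-\ind{z_1>0\geq z_2}\frac{1-a_1}{P}.
\]
For $S>0$, this follows from $r=M/P$ and $r-s=2r-1$. For $S\leq0$, the integrand is zero and the bound is nonnegative.

Now $P\geq nt/2$. Given the set of low draws, each other prosumer has expected surplus at most $3\alpha t$. Since $n$ is binomial,
\[
\E\big[\ind{n\geq1}n^{-2}\big]\leq\E\frac{6}{(n+1)(n+2)}\leq\frac6{\beta^2N^2}\leq\frac{54}{N^2}.
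\]
Using $Nt^2=1$, the term $2M/P^2$ contributes at most $1296\alpha t$. With probability at least $1/27$, prosumers $1$ and $3$ are low and prosumer $2$ is high. In that event, $1-a_1\geq1/3$ and $P\leq Nt$, so the subtracted term has expectation at least $t/81$. Altogether,
\[
J_{11}-J_{12}\leq(1299\alpha-1/81)\,t<0.
\]

\noindent\emph{Step 3: The utilities.}
Let a set $I$ of $\lfloor N/2\rfloor$ prosumers offer $t+\varepsilon$ and the others offer $t$. By symmetry, $G_i$ is constant within each group. For $i\in I$ and $j\notin I$,
\[
G_i-G_j=\varepsilon(J_{11}-J_{12})+o(\varepsilon),
\]
which is negative for small $\varepsilon>0$. The affine function $\nu$ with $\nu(t+\varepsilon)=\rho-\LRT G_i$ and $\nu(t)=\rho-\LRT G_j$ is thus increasing. Define a common utility by $u(0)=0$ and
\begin{equation}\label{eq:u}
u'(y):=\nu(d^0+\E C_1-y).
\end{equation}
It is quadratic and concave, and its marginal opportunity cost is $\nu$. For large $\rho$, it is increasing on the required interval. The profile solves \eqref{eq:VI}, and so do all its permutations. \qed

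\subsection{Proof of Proposition \ref{prop:dep}}

Let $\Cb_i=10$, and consider two equally likely weather states. Given the state, the capacities are independent with a common law. In the first state, this law puts mass $3/4$ at $0$ and $1/4$ at $9$. In the second, it is concentrated at $3$.

Divide the prosumers into two equal groups with offers $(t_1,t_2)\in\{(2,6),(1,8)\}$. By the law of large numbers, $a_i\to0$ as $N\to\infty$, and $s$ converges in the two states to
\[
s_1=\frac43-\frac6{t_1+t_2},\qquad s_2=\frac{t_1+t_2-6}{t_2-3}.
\]
By bounded convergence, $G_i$ tends to $3s_1/8$ in the first group and to $3s_1/8+s_2/2$ in the second. The limits are
\[
\begin{array}{c|cc}
(t_1,t_2)&\text{first group}&\text{second group}\\\hline
(2,6)&7/32&53/96\\
(1,8)&1/4&11/20
\end{array}
\]
In each group, the larger offer comes with the strictly smaller marginal penalty.

No offer coincides with an atom, so these limits are continuous under weak perturbations of the two conditional laws. Replace the laws by smooth, strictly positive densities on $[0,10]$ that are close enough to preserve both strict inequalities. Let $\kappa$ be the larger of their two ratios of maximum to minimum. The capacities are then exchangeable and $\kappa$-regular for every $N$, and both inequalities hold for all sufficiently large even $N$.

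Fix such an $N$. For each group, let $\nu$ be the affine function that equals $\rho-\LRT G_i$ at each of the group's two offers, with $G_i$ evaluated at the corresponding profile. Both functions are increasing. Define the two utilities by \eqref{eq:u}, with a common and sufficiently large $\rho$. Both profiles then solve \eqref{eq:VI}, and their aggregate offers are $4N$ and $4.5N$. \qed

\end{document}
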